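# The Generalized Hebbian Algorithm Can Learn the Wrong Generalized Eigenvector

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GHA-GEP algorithm extends Sanger's rule from principal components to Generalized Eigenvalue Problems (GEPs). Its only stable stationary points are the correct eigenvectors. We ask whether it can nevertheless settle at an incorrect one, and show that it can: a dominant first eigenvalue can sustain a tiny oscillation that holds a later estimate beside a saddle forever. For $B$ arbitrarily close to the identity, the $k$th estimate can be trapped within $O(1/\lambda_1)$ of the $j$th eigenvector, $j>k$, whenever $\lambda_k+\dots+\lambda_d<(d+2)\lambda_j$, apart from one case in dimension four that we leave open. No such trap exists when the inequality is reversed. We also construct six-dimensional problems on which the algorithm is trapped with probability arbitrarily close to one, from any prescribed initial distribution with a density. The traps persist under stochastic updates and occur in Canonical Correlation Analysis (CCA). With exact parents, deflating one Lagrange multiplier removes them.

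## 1 Introduction

Given symmetric $A,B\in\mathbb R^{d\times d}$ with $B\succ0$, the GEP asks for the solutions of
$$Aw=\lambda Bw. \tag{1}$$
It includes principal components analysis, Fisher discriminant analysis and CCA. For large data sets one wants the leading eigenvectors without inverting $B$.

Chapman, Lawry Aguila and Wells (2022) proposed the GHA-GEP update for this purpose. Each estimate $\hat w_k$ belongs to a *player*, and the players with smaller indices are its *parents*. For $A\succ0$ the mean dynamics are
$$\frac{d\hat w_k}{dt}=A\hat w_k-\sum_{i\le k}B\hat w_i\,\Gamma_{ki},\qquad \Gamma_{ki}=\hat w_i^\top A\hat w_k . \tag{2}$$
For $B=I$ this is the Generalized Hebbian Algorithm of Sanger (1989).

The case for (2) rests on its stationary points. If the parents are exact, the $k$th eigenvector is stable and all later eigenvectors are saddles. Gradient flows almost never converge to such saddles. But (2) comes from a *pseudo-utility*, whose multipliers $\Gamma_{ki}$ are frozen during differentiation, and it need not increase any fixed function. This leads to our question.

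> Can a player remain next to a wrong eigenvector forever, even though that eigenvector is unstable?

The answer is yes, for open sets of problems and initial conditions. Theorem 2.1 gives a spectral threshold for this effect, and shows that global convergence of Sanger's rule is not uniformly robust to perturbing $B=I$. Theorem 2.2 shows that failure can be the typical outcome of random initialization.

### 1.1 Notation

Except in Section 3.1, $A$ is positive definite and the eigenvalues $\lambda_1>\dots>\lambda_d>0$ are distinct. The eigenvectors $w^{(i)}$ are the columns of $W$, with $W^\top BW=I$. We write $\Lambda=\operatorname{diag}(\lambda_i)$ and $\|w\|_B^2=w^\top Bw$. *Exact parents* means $\hat w_i=\pm w^{(i)}$ for $i<k$.

An *attracting cycle* is a nonconstant periodic orbit whose nontrivial Floquet multipliers lie inside the unit circle. A matrix is *Hurwitz* if its eigenvalues have negative real parts.

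## 2 Traps at the Wrong Eigenvector

Assume exact parents and write $\hat w_k=W\nu$. Since $AW=BW\Lambda$, equation (2) becomes
$$\dot\nu=H(D-\gamma)\nu,\qquad \gamma=\nu^\top\Lambda\nu, \tag{3}$$
where
$$H=W^\top B^2W,\qquad D=\operatorname{diag}(0,\dots,0,\lambda_k,\dots,\lambda_d).$$
The matrix $H$ is orthogonally similar to $B$. Every $H\succ0$ occurs: take
$$B=H,\qquad A=H^{1/2}\Lambda H^{1/2}. \tag{4}$$

The nonzero stationary points of (3) are $\pm e_j$ for $j\ge k$. The Jacobian there is $H\Delta$, where
$$\Delta=D-\lambda_jI-2\lambda_je_je_j^\top,\qquad \operatorname{tr}\Delta=\sum_{i\ge k}\lambda_i-(d+2)\lambda_j. \tag{5}$$
By Sylvester's law of inertia, $H\Delta$ has $j-k$ positive eigenvalues and the rest are negative. So the source paper's description of the stable stationary points is correct.

Its Appendix B.3 goes further and argues that the correct direction is selected at an exponential rate. The coefficient equations used there omit $H$, and our results show that this conclusion is false in general.

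### 2.1 A spectral threshold

**Theorem 2.1 (Trapping threshold).** Let $2\le k<j\le d$ and fix $\lambda_2>\dots>\lambda_d>0$.

**(a)** Suppose that
$$\lambda_k+\dots+\lambda_d<(d+2)\lambda_j \tag{6}$$
and $(d,k,j)\ne(4,2,4)$. For every $\varepsilon>0$ there are a matrix $B\succ0$ with $\|B-I\|<\varepsilon$ and a constant $C$ with the following property. For all large $\lambda_1$ and $A=B^{1/2}\Lambda B^{1/2}$, the $k$-player flow (2) has an attracting cycle on which the parents are exact and
$$\|\hat w_k-w^{(j)}\|_B\le C/\lambda_1 .$$

**(b)** Suppose that (6) is strictly reversed. Then there is $c>0$, independent of $\lambda_1$, such that the following holds for every problem with these eigenvalues and $\|B-I\|<c$. With exact parents, the initial conditions from which $\hat w_k$ eventually stays within $B$-distance $c\lambda_1^{-2/3}$ of $w^{(j)}$ have measure zero.

The proof is in Appendix C. For $d=3$, the second player can be trapped at the *last* eigenvector whenever $\lambda_2<4\lambda_3$. In higher dimensions the loss is unbounded: (6) holds with $k=2$ and $j=3$ if $\lambda_2=d\lambda_3$ and $\lambda_4+\dots+\lambda_d<\lambda_3$.

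The mechanism is visible in (3). Deflation removes $\lambda_1$ from $D$ but leaves the term $\lambda_1\nu_1^2$ in $\gamma$. At distance $1/\lambda_1$ from the saddle, this quadratic feedback is as strong as the linear terms. The off-diagonal entries of $H$ can turn it into a stabilizing oscillation.

### 2.2 Failure from random initialization

The basins in Theorem 2.1 may be small. If $B$ may be ill-conditioned, they can contain almost all of the initial probability.

**Theorem 2.2 (Typical failure).** Fix $\lambda_2>1$ and $\varepsilon>0$. There is a family of six-dimensional problems $(A_s,B_s)$, indexed by small $s>0$, such that:

1. As $s\to0$, $B_s$ has a positive definite limit and $\lambda_1\to\infty$. The other eigenvalues are fixed, with $\lambda_3=1$.
2. The two-player flow (2) has attracting cycles on which $\hat w_1=\pm w^{(1)}$ and $\hat w_2$ is within $B$-distance $\varepsilon$ of $w^{(3)}$ or $-w^{(3)}$.
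3. Any initial pair $(\hat w_1,\hat w_2)$ whose first coordinates are both nonzero is attracted to one of these cycles for all sufficiently small $s$.

In particular, for any fixed initial distribution with a density, the probability of being trapped tends to one.

The proof is in Appendix D. Both players move simultaneously, and the uniform random initialization of the source paper is covered. The ratio of the missed eigenvalue to the one found is arbitrary.

### 2.3 Stochastic versions

Stochastic GHA-GEP takes steps of size $\eta_t$ along the right side of (2), with $A,B$ replaced by estimates $\hat A_t,\hat B_t$. Assume that these pairs are i.i.d., bounded and unbiased, and that $\hat A_t$ is independent of $\hat B_t$.

**Proposition 2.3 (Persistence under noise).** Let $\mathcal K$ be a compact subset of the basin of an attracting cycle of (2), and let $\varepsilon>0$. There is $c>0$ such that, whenever $\sum\eta_t=\infty$ and $\sum\eta_t^2<c$, iterates started in $\mathcal K$ converge to the cycle with probability at least $1-\varepsilon$.

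This is a standard stochastic approximation argument (see Benaïm, 1999), which we give in Appendix E. Together with Theorem 2.2, it shows that the stochastic algorithm can fail with probability arbitrarily close to one, for every sufficiently cautious Robbins–Monro schedule.

## 3 Application to CCA and a Repair

### 3.1 Canonical Correlation Analysis

Take any of the examples above and multiply $A$ by a constant so that $A\prec B$. This only rescales time. Then
$$\Sigma_{XX}=\Sigma_{YY}=B,\qquad \Sigma_{XY}=A$$
define a valid two-view covariance.

In the orthogonal coordinates $(u\pm v)/\sqrt2$ on the pair of canonical directions, its GEP is $(A\oplus-A,\;B\oplus B)$. The first block reproduces (2). Along a cycle, the linearization in the second block is block triangular over the players, with diagonal blocks $-(A+\Gamma_{ii}B)\prec0$. The cycle therefore remains attracting. The clipping of $\Gamma_{ii}$ that the source paper uses for indefinite problems is inactive nearby.

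Thus GHA-GEP can be trapped at a wrong canonical pair even when both views are almost exactly whitened.

### 3.2 Deflating the multiplier

**Proposition 3.1 (Repair).** In (2), replace $\Gamma_{kk}$ by
$$\Gamma_{kk}-\sum_{i<k}\Gamma_{ki}\,\hat w_i^\top B\hat w_k .$$
With exact parents, $\hat w_k\to\pm w^{(k)}$ from almost every initial condition, for every $B\succ0$.

The proof is in Appendix E. With exact parents the change affects neither the stationary points nor their Jacobians, so linear stability analysis cannot distinguish the two rules. The new update has an unbiased estimate using one estimate of $A$ and two of $B$, all independent.

## 4 Related Work

Xu, Principe and Wu (1998) proposed a closely related deflated Hebbian rule for GEPs and studied its stationary points. Chatterjee and Roychowdhury (1996) analysed other adaptive rules for the same problem. Chen et al. (2019) classified the equilibria of a non-hierarchical variant of (2), and proved convergence for one component when $A$ and $B$ commute.

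Global results for neighbouring methods are positive. They cover the triangularized method of Gao, Li and Lu (2021), deterministic $\gamma$-EigenGame (Gemp, Chen and McWilliams, 2022), and a Hebbian/anti-Hebbian network (Lipshutz and Lipshutz, 2026). Chapman, Wells and Lawry Aguila (2024) gave a GEP loss without spurious local minima. We know of no earlier spurious attractor for (2). Nonconvergence is known for min-max dynamics with suitably chosen payoffs (Hsieh, Mertikopoulos and Cevher, 2021; Mourrat, 2026). Here the update rule is fixed and only the two matrices are chosen.

Condition (6) parallels the negative-trace criterion of Meerkov (1980) for stabilization by imposed vibration, as in Kapitza's pendulum. In our examples the algorithm generates the vibration itself. The cubic oscillator and the Picard–Fuchs relations in Appendix B are classical from the work of Takens (1974) and Bogdanov (1975).

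## 5 Conclusion

Stability of only the correct eigenvectors does not make GHA-GEP globally convergent. A player can appear to converge, to any prescribed precision, to the wrong answer. Such cycles cannot occur in the source paper's $\delta$-EigenGame with exact parents, since that method ascends a true utility.

Our examples need a very large $\lambda_1$, and we make no claim about their frequency in real data. The case $(d,k,j)=(4,2,4)$ of Theorem 2.1(a) remains open. Part (b) does not exclude larger attractors, and we have analysed the repair only with exact parents.

## References

- M. Benaïm (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*.
- R. Bogdanov (1975). Versal deformations of a singular point of a vector field on the plane in the case of zero eigenvalues. *Funct. Anal. Appl.* 9.
- J. Chapman, A. Lawry Aguila, L. Wells (2022). A generalized EigenGame with extensions to multiview representation learning. arXiv:2211.11323.
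- J. Chapman, L. Wells, A. Lawry Aguila (2024). Unconstrained stochastic CCA: unifying multiview and self-supervised learning. arXiv:2310.01012.
- C. Chatterjee, V. Roychowdhury (1996). Self-organizing and adaptive algorithms for generalized eigen-decomposition. *NIPS*.
- Z. Chen, X. Li, L. Yang, J. Haupt, T. Zhao (2019). On landscape of Lagrangian functions and stochastic search for constrained nonconvex optimization. arXiv:1806.05151.
- N. Fenichel (1979). Geometric singular perturbation theory for ordinary differential equations. *J. Differential Equations* 31.
- W. Gao, Y. Li, B. Lu (2021). Global convergence of triangularized orthogonalization-free method. arXiv:2110.06212.
- I. Gemp, C. Chen, B. McWilliams (2022). The symmetric generalized eigenvalue problem as a Nash equilibrium. arXiv:2206.04993.
- M. Hirsch, C. Pugh, M. Shub (1977). *Invariant Manifolds*. Springer.
- Y.-P. Hsieh, P. Mertikopoulos, V. Cevher (2021). The limits of min-max optimization algorithms. *ICML*.
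- R. Kalman (1963). Mathematical description of linear dynamical systems. *SIAM J. Control* 1.
- D. Lipshutz, R. Lipshutz (2026). Global stability of a Hebbian/anti-Hebbian network for principal subspace learning. arXiv:2601.13170.
- S. Meerkov (1980). Principle of vibrational control: theory and applications. *IEEE Trans. Automat. Control* 25.
- Y. Miao, Y. Hua (1998). Fast subspace tracking and neural network learning by a novel information criterion. *IEEE Trans. Signal Process.* 46.
- J.-C. Mourrat (2026). PL conditions do not guarantee convergence of gradient descent-ascent dynamics. arXiv:2602.16517.
- T. Sanger (1989). Optimal unsupervised learning in a single-layer linear feedforward neural network. *Neural Networks* 2.
- F. Takens (1974). Forced oscillations and bifurcations. *Comm. Math. Inst. Rijksuniv. Utrecht* 3.
- F. W. Wilson (1969). Smoothing derivatives of functions and applications. *Trans. Amer. Math. Soc.* 139.
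- D. Xu, J. Principe, H.-C. Wu (1998). Generalized eigendecomposition with an on-line local algorithm. *IEEE Signal Process. Lett.* 5.

## Appendix A. Preliminaries

We normalize $\lambda_j=1$ by rescaling time. Auxiliary symbols are local to each appendix.

### A.1 Standard facts

**(F1)** An attracting cycle has a neighbourhood $U$ with the following property. Every sufficiently $C^1$-small perturbation of the vector field has a nearby attracting cycle that attracts $U$. It still attracts $U$ under a sufficiently small forcing that tends to zero. This follows because the return map is a contraction.

**(F2)** Suppose the linearization at an equilibrium has a simple eigenvalue $1$, and all other eigenvalues have real part below $1/10$. The nonconstant solutions that approach the equilibrium like $O(e^{t/2})$ as $t\to-\infty$ form two *strong unstable orbits*. Their compact segments depend continuously on parameters (Hirsch, Pugh and Shub, 1977).

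**(F3)** Suppose a smooth field $f(\cdot,\kappa)$ has, at $\kappa=0$, a manifold of equilibria with Hurwitz transverse linearization. Suppose also that the reduced slow system has an attracting cycle. Then $f(\cdot,\kappa)$ has a nearby attracting cycle for small $\kappa>0$, and its basin contains a fixed neighbourhood of the reduced cycle (Fenichel, 1979).

**(F4)** Two $d$-dimensional linear input-output systems with the same transfer function of degree $d$ differ by a linear change of state (Kalman, 1963).

### A.2 Two perturbation lemmas

**Lemma A.1 (Two rates).** Consider the map
$$(u,v)\mapsto\big(u+h^af(u,v,h),\;v+h^bg(u,v,h)\big),\qquad 0\le a<b,$$
where $f,g$ are smooth and vanish at $(u_0,v_0,0)$. Suppose $f_u$ is Hurwitz there. If $a=0$, suppose also that $I+f_u$ has spectral radius below one. Let $u(v)$ solve $f(u(v),v,0)=0$, and suppose the reduced derivative $\frac d{dv}g(u(v),v,0)$ is Hurwitz at $v_0$. Then for small $h>0$ the map has a linearly stable fixed point near $(u_0,v_0)$.

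*Proof.* The reduced derivative is the Schur complement $g_v-g_uf_u^{-1}f_v$. So the implicit function theorem solves $f=g=0$ for small $h$. The multipliers there are $1+h^a(\mu+o(1))$ and $1+h^b(\mu'+o(1))$, where $\mu$ and $\mu'$ run over the eigenvalues of $f_u$ and of the Schur complement. ∎

Give the indices distinct *levels* $\ell(i)\in\{0,\dots,d-1\}$, with $\ell(j)=0$ and $\ell(1)=d-1$. A *cascade* is a matrix $L$ with positive diagonal that is lower triangular when the indices are ordered by level.

**Lemma A.2 (Cascades are limits of GEPs).** Given a cascade $L$ and $s,\theta>0$, set
$$H_{il}=H_{li}=s^{\ell(i)-\ell(l)}L_{il}\quad(\ell(i)\ge\ell(l)),\qquad \lambda_1=\theta s^{-2(d-1)}.$$
Then $H\to\operatorname{diag}(L_{ii})\succ0$ as $s\to0$. The substitution $\nu_i=s^{\ell(i)}\xi_i$ turns (3) into
$$\dot\xi=L_s(D-\gamma)\xi,\qquad \gamma=\xi_j^2+\theta\xi_1^2+\sum_{i\ne1,j}\lambda_is^{2\ell(i)}\xi_i^2, \tag{7}$$
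where $L_s=L+O(s^2)$ is polynomial in $s$.

*Proof.* We have $(L_s)_{il}=s^{\ell(l)-\ell(i)}H_{il}$. This equals $L_{il}$ if $\ell(i)\ge\ell(l)$, and $s^{2(\ell(l)-\ell(i))}L_{li}$ otherwise. ∎

## Appendix B. Stabilizing a Saddle by Quadratic Feedback

The goal of this appendix is the following result.

**Proposition B.1.** Let $m_1,\dots,m_d$ be nonzero reals with negative sum, where $d\ge3$. Suppose that the number of positive $m_i$ is odd, or that it is even and $d\ge5$. Put $\chi(p)=\prod_i(p-m_i)$. There is a polynomial $N$ of degree at most $d-2$ such that every system on $\mathbb R^d$ of the form
$$\dot\eta=\mathcal J\eta-(c^\top\eta)^2b,\qquad c^\top(p-\mathcal J)^{-1}b=\frac{pN(p)}{\chi(p)}, \tag{8}$$
has an attracting cycle.

### B.1 An oscillation with mean zero

For $M>0$ and $|E|<\frac23M^{3/2}$, the equation $Z''=M-Z^2$ has a periodic orbit with energy $E=\frac12Z'^2+\frac13Z^3-MZ$. Integrating over one period in time, define
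$$T=\oint1,\qquad J=\oint Z,\qquad I_0=\oint Z'^2,\qquad I_1=\oint ZZ'^2 .$$
Then $\partial_EI_0=T$, $\partial_EI_1=J$ and $\oint Z^2=MT$. Under $(E,M)\mapsto(\sigma^3E,\sigma^2M)$, the functions $T,J,I_0,I_1$ are homogeneous of degrees $-\frac12,\frac12,\frac52,\frac72$ in $\sigma$.

**Lemma B.2.** There is $E_*\in(0,\frac23)$ such that, at $(E,M)=(E_*,1)$,
$$J=0,\qquad I_1>0,\qquad J_E<0,\qquad J_M=-\tfrac32E_*J_E>0 .$$

*Proof.* Take $M=1$. The mean $J/T$ tends to $1$ at the centre, and to $-1$ at the loop homoclinic to $Z=-1$. So $J$ has a zero $E_*$.

Integration by parts gives $I_0=\oint Z^3-J$ and $2I_1=\oint Z^4-T$. Substituting $Z'^2=2E-\frac23Z^3+2Z$ in the definitions of $I_0$ and $I_1$ then gives
$$5I_0=6ET+4J,\qquad 7I_1=6EJ+4T .$$
Hence $E_*>0$ and $I_1>0$. Differentiating both identities at $E_*$ gives $T_E=-\frac32E_*J_E$ and $(4-9E_*^2)J_E=-T$, so $J_E<0$. The formula for $J_M$ is Euler's identity $3EJ_E+2MJ_M=J/2$. ∎

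### B.2 Proof of Proposition B.1

**Normal form.** Put $n=d-3$ and $S=-\sum m_i>0$. Choose distinct $\rho_1,\dots,\rho_n>0$ with $\chi(-\rho_i)\ne0$. Set $\rho_0=0$ and
$$R(p)=\prod_{i=1}^n(p+\rho_i),\qquad N(p)=R(p)\,(1-\beta p/2).$$
We will take $|\beta|$ small, so that $pN/\chi$ has no cancellation. Expand
$$\frac{\chi(p)}{pR(p)}=p^2+\alpha p+c_0+\sum_{i=0}^n\frac{r_i}{p+\rho_i},\qquad \alpha=S-\sum\rho_i,\qquad r_0=\frac{\chi(0)}{R(0)} .$$
Thus $r_0<0$ in the odd case and $r_0>0$ in the even case. The sum $r=\sum_{i\ge0}r_i$ is the coefficient of $1/p$ at infinity, so it is a polynomial in the $\rho_i$.

Consider the system
$$\ddot z+(\alpha-\beta z)\dot z+c_0z+z^2=\sum_{i=0}^n\mu_i,\qquad \dot\mu_i=-\rho_i\mu_i-r_iz . \tag{9}$$
In the $d$ variables $(z,\ \dot z-\beta z^2/2,\ \mu_0,\dots,\mu_n)$ it is linear with input $-z^2$, output $z$ and transfer function $pN/\chi$. By (F4), it suffices to find an attracting cycle of (9).

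**Scaling.** Let $e=1$ in the odd case and $e=3$ in the even case. For small $h>0$ put
$$\alpha=h^{e-1}\hat\alpha,\quad \beta=h^{e+1}\hat\beta,\quad t=h\tau,\quad Z=h^2z,\quad M=h^4\sum_{i\ge0}\mu_i,\quad Q_i=h^2\mu_i\ \ (i\ge1).$$
Then (9) becomes
$$Z''+h^e(\hat\alpha-\hat\beta Z)Z'+h^2c_0Z+Z^2=M,$$
$$Q_i'=-h(\rho_iQ_i+r_iZ),\qquad M'=-h^3\Big(rZ+\sum_{i\ge1}\rho_iQ_i\Big).$$
The energy $E=\frac12Z'^2+\frac13Z^3+\frac12h^2c_0Z^2-MZ$ satisfies
$$E'=-h^e(\hat\alpha-\hat\beta Z)Z'^2-M'Z .$$

**The return map.** Use $(E,M,Q)$ as coordinates on the section $Z'=0$, near the right turning point of the orbit in Lemma B.2. The return map is smooth in these coordinates and in $h$. Its increments are
$$\begin{aligned}
\delta Q_i&=-h\,\big(\rho_iTQ_i+r_iJ+O(h)\big),\\
\delta M&=-h^3\big(rJ+T\textstyle\sum\rho_iQ_i+O(h)\big),\\
\delta E&=h^e\big(F+\mathbf 1_{e=3}\,J\textstyle\sum\rho_iQ_i+O(h)\big),
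\end{aligned}$$
where
$$F=-\hat\alpha I_0+\hat\beta I_1+\hat rMT,\qquad \hat r=\mathbf 1_{e=3}\,r .$$
Given $\hat\alpha$, choose $\hat\beta$ so that $F(E_*,1)=0$. This is possible because $I_1>0$. All leading terms then vanish at $(E_*,1,0)$.

Solving the first line gives $Q_i=-r_iJ/(\rho_iT)$. The leading terms of $\delta E$ and $\delta M$ become $F+O(J^2)$ and $-r_0J$. Let $\mathcal M$ be their Jacobian in $(E,M)$ at $(E_*,1)$. Euler's identity and $F=0$ give
$$3E_*F_E+2F_M=\hat\alpha I_0-2\hat rT .$$
Combining this with Lemma B.2,
$$F_E=-\hat\alpha T+\hat rT_E,\qquad \operatorname{tr}\mathcal M=F_E-r_0J_M,\qquad \det\mathcal M=\tfrac12r_0J_E\,(\hat\alpha I_0-2\hat rT). \tag{10}$$

**Odd case.** Choose the $\rho_i$ small, so that $\hat\alpha=\alpha>0$. Apply Lemma A.1 with $u=(E,Q)$ and $v=M$. The matrix $f_u$ is triangular, with diagonal entries $-\hat\alpha T$ and $-\rho_iT$. The reduced derivative is $\det\mathcal M/F_E$. Since $r_0<0$ and $J_E<0$, this is negative by (10).

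**Even case.** Here $n\ge2$. Choose the $\rho_i$ with sum $S$, and put $\hat\alpha=2rT/I_0-1$, evaluated at $(E_*,1)$. Then $\det\mathcal M>0$ by (10).

As $\rho_1\to0$ we have $r_0\to+\infty$, while $r$ and $F_E$ stay bounded. Fix $\rho_1$ so small that $\operatorname{tr}\mathcal M<0$. Now replace $\rho_n$ by $\rho_n-h^2\hat\alpha$. This gives $\alpha=h^2\hat\alpha$, as the scaling requires, and changes the other coefficients smoothly by $O(h^2)$. Lemma A.1 applies with $u=Q$ and $v=(E,M)$.

In both cases the return map has a linearly stable fixed point for small $h$. ∎

## Appendix C. Proof of Theorem 2.1

### C.1 Existence of traps

Write $\Delta_i$ for the diagonal entries of $\Delta$. They are nonzero, exactly $j-k$ are positive, and their sum is negative by (6). Choose $L_{ii}$ within $\varepsilon/2$ of $1$, and positive, so that the numbers $m_i=L_{ii}\Delta_i$ are distinct and have negative sum.

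If $j-k$ is even then $d\ge5$, because $(4,2,4)$ is excluded. So Proposition B.1 supplies a polynomial $N$.

Complete $L$ to a cascade by setting $L_{ij}=1$ for $i\ne1,j$ and $L_{1i}=g_i$ for $i\ne1$. All other off-diagonal entries are zero. In (7), put $\xi=e_j+\eta/\theta$. The resulting field is polynomial in $(\eta,s,1/\theta)$. At $s=1/\theta=0$ it is
$$\dot\eta=L(\Delta\eta-\eta_1^2e_j). \tag{11}$$
With $\phi=\Delta_j\eta_j-\eta_1^2$, this reads
$$\dot\eta_j=L_{jj}\phi,\qquad \dot\eta_i=m_i\eta_i+\phi\ \ (i\ne1,j),\qquad \dot\eta_1=m_1\eta_1+g_j\phi+\sum_{i\ne1,j}g_i\Delta_i\eta_i .$$
The transfer function from $-\eta_1^2$ to $\eta_1$ is therefore
$$\frac{p}{(p-m_1)(p-m_j)}\Big(g_j+\sum_{i\ne1,j}\frac{g_i\Delta_i}{p-m_i}\Big).$$
By partial fractions we can choose the $g_i$ to make this equal to $pN/\chi$. Then (11) has an attracting cycle.

By (F1), the cycle persists for all small $s$ and $1/\theta$. Fix such an $s$ with $H\succ0$ and $\|H-I\|<\varepsilon$, and define $(A,B)$ by (4). Since $\lambda_1$ is a fixed multiple of $\theta$, the cycle exists for all large $\lambda_1$. On it,
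$$\|\hat w_k-w^{(j)}\|_B=|\nu-e_j|=O(1/\lambda_1).$$

Finally, let the parents move. The linearization of (2) is block triangular over the players, and each parent's block is Hurwitz by (5). So the cycle is attracting for the full $k$-player flow. ∎

### C.2 Absence of traps

Now $\operatorname{tr}\Delta>0$. Consider the ball $|\nu-e_j|\le r$, where $r=c\lambda_1^{-2/3}$ and $c<1$. On this ball $\gamma=1+O(r+\lambda_1r^2)$. The divergence of (3) is
$$\operatorname{tr}\big(H(D-\gamma)\big)-2\nu^\top\Lambda H\nu=\operatorname{tr}(H\Delta)-2H_{1j}\lambda_1\gamma\nu_1+O(r+\lambda_1r^2+\lambda_1^2r^3).$$
Since $\lambda_1>1$, the error is $O(c)$, uniformly in $\lambda_1$. Also $\operatorname{tr}(H\Delta)=\operatorname{tr}\Delta+O(c)$.

The middle term is a total derivative, because $\frac d{dt}(H^{-1}\nu)_1=-\gamma\nu_1$. Its time integral is therefore bounded while a trajectory stays in the ball.

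For small $c$, Liouville's formula shows that the Jacobian determinant of the flow grows exponentially, uniformly on the set of points that never leave the ball. The flow maps this set injectively into the ball, so the set has measure zero. Its preimages at integer times also have measure zero. ∎

## Appendix D. Proof of Theorem 2.2

Here $d=6$, $k=2$ and $j=3$. We first build a cascade whose strong unstable orbits lead from the origin into a trap. We then show that the large eigenvalue drives the second player towards the origin and onto these orbits.

### D.1 A path into the trap

**Lemma D.1.** There are $\lambda_4,\lambda_5,\lambda_6$, a number $\theta>0$ and a cascade $L$ such that:

1. $L_{33}=1$, $L_{ii}D_{ii}<1/10$ for $i\ne3$, and $L_{ii}\ge25L_{11}$ for $i\ne1$.
2. At $s=0$, system (7) has attracting cycles $\pm\mathcal C$ on which $|\xi_3\mp1|<\varepsilon/2$. They attract the two strong unstable orbits of the origin.

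*Proof.* **Step 1: a four-dimensional oscillator.** Let $i$ range over $\{2,4,5\}$. Put
$$(m_2,m_4,m_5)=(1,-1,-2),\qquad \lambda_4=\tfrac12,\qquad \lambda_5=\tfrac13,\qquad q_i=\frac{m_i}{\lambda_i-1}>0 .$$
Apply Proposition B.1 to these three $m_i$, and write $pN/\chi=\sum_ic_im_i/(p-m_i)$. Setting $p=0$ gives $\sum c_i=0$. Consider
$$\dot Y_i=m_i(Y_i-z^2),\qquad \dot X=-\delta z,\qquad z=X+c^\top Y. \tag{12}$$

With $X$ frozen at zero this has the form (8), so it has an attracting cycle. The cycle persists for frozen $X$ near zero. On it, every $Y_i$ has the same mean as $z^2$, so $z$ has mean $X$.

Thus Lemma A.1 applies to the return map with $h=\delta$, $a=0$ and $b=1$. The reduced derivative is minus the period. Fix $\delta>0$ so small that (12) has an attracting cycle and $25\delta<\min(1,q_2,q_4,q_5)$.

Since $X$ is periodic on this cycle, $z$ vanishes somewhere on it. Write such a point as $(Y,X)=(v,-c^\top v)$.

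**Step 2: reaching that point from the origin.** Consider
$$\begin{aligned}
\dot a&=(1-\gamma)a,\\
\dot\phi&=(\kappa-3\gamma)\phi+(3-\kappa)az^2,\\
\dot y_i&=\kappa q_i(\lambda_i-\gamma)y_i+(3-\kappa)(\phi-az^2)+v_i(1-\gamma)a,\\
\dot x&=-\kappa\delta\gamma z,
\end{aligned} \tag{13}$$
where $z=x+c^\top(y-va)$ and $\gamma=a^2+\theta z^2$.

First take $\theta=0$. The hyperplane $a=1$ is invariant. On it, put $Y_i=y_i+\phi$ and $X=x-c^\top v$. Then $z=X+c^\top Y$ and
$$\dot\phi=(3-\kappa)(z^2-\phi),\qquad \dot Y_i=\kappa m_i(Y_i-\phi),\qquad \dot X=-\kappa\delta z .$$
At $\kappa=0$, the set $\{a=1,\ \phi=z^2\}$ consists of equilibria with transverse eigenvalues $-2$ and $-3$. The reduced system is (12). By (F3), system (13) has an attracting cycle for small $\kappa>0$, and its basin contains a fixed neighbourhood of the reduced cycle.

At $\kappa=0$ the eigenvalues at the origin are $1,0,\dots,0$. One strong unstable orbit is explicit:
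$$\dot a=(1-a^2)a,\quad 0<a<1,\qquad \phi=0,\qquad y=va,\qquad x=0 .$$
It converges to the point chosen in Step 1. By (F2), the strong unstable orbit therefore lies in the basin for small $\kappa>0$. Fix such a $\kappa$, with $\kappa$ and all $\kappa q_i\lambda_i$ below $1/10$.

By (F1) and (F2), the conclusion persists for small $\theta>0$, with $|a-1|<\varepsilon/2$ on the cycle. Fix such a $\theta$. The field is odd, which gives the second cycle and the second orbit.

**Step 3: cascade form.** Replace $\phi$ by $b=(1-a^2)a-\theta\phi$. Direct substitution gives
$$\theta(\phi-az^2)=(1-\gamma)a-b,\qquad \dot b=(\kappa-3\gamma)b+(1-\kappa)(1-\gamma)a .$$
So $\psi=(a,b,y_2,y_4,y_5,x)$ satisfies $\dot\psi=(P-\gamma Q)\psi$, with constant lower triangular matrices $P$ and $Q$.

The diagonal of $Q$ is $(1,3,\kappa q_2,\kappa q_4,\kappa q_5,\kappa\delta)$. The diagonal of $Q^{-1}P$ is $(1,\kappa/3,\lambda_2,\frac12,\frac13,0)$, whose entries are distinct. Put $\lambda_6=\kappa/3$, and order the indices by level as $3,6,2,4,5,1$.

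Then $Q^{-1}P=UDU^{-1}$ with $U$ unit lower triangular. The vector $\xi=U^{-1}\psi$ satisfies $\dot\xi=L(D-\gamma)\xi$, where $L=U^{-1}QU$ is a cascade with the same diagonal as $Q$. Clearly $\xi_3=a$.

The last row of $P$ is zero, so the last row of $Q$ is a left null vector of $Q^{-1}P$. After normalization it is the last row of $U^{-1}$. Hence $\xi_1=z$, and $\gamma=\xi_3^2+\theta\xi_1^2$, as (7) requires. ∎

### D.2 A limiting solution

Write $h=L_{11}$. On the invariant hyperplane $u_1=1$, consider
$$t\dot u=tL^\top Du-\frac1{2h}(L^\top-h)u . \tag{14}$$
On $\{u_1=0\}$ the matrix $L^\top-h$ has positive eigenvalues. Hence differences of solutions decay exponentially in $\log t$, uniformly on every interval $(0,t_1]$. In particular, there is a unique solution $u^*$ that is bounded as $t\downarrow0$. The function $\zeta^*=(2h\theta t)^{-1/2}u^*$ solves
$$\dot\zeta=L^\top\Big(D-\frac1{2ht}\Big)\zeta .$$

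The coordinates other than $\zeta^*_3$ obey a closed triangular system that does not involve $L_{13}$. They are $O(e^{t/8})$ as $t\to\infty$. Variation of constants gives
$$\lim_{t\to\infty}e^{-t}t^{1/(2h)}\zeta_3^*(t)=\int_0^\infty e^{-t}t^{1/(2h)}\sum_{i\ne3}L_{i3}\Big(D_{ii}-\frac1{2ht}\Big)\zeta_i^*\,dt .$$
The right side is affine in $L_{13}$, with nonzero slope because $\zeta_1^*>0$.

By (F1) and (F2), Lemma D.1 survives small changes of $L_{13}$. We may therefore assume that the limit is nonzero. Then
$$\zeta^*(t)/|\zeta^*(t)|\to\pm e_3\qquad(t\to\infty). \tag{15}$$

### D.3 Following a trajectory

Define $(A_s,B_s)$ by Lemma A.2 and (4), so that $\lambda_1=\theta s^{-10}$. Claims 1 and 2 of the theorem follow from Lemma D.1, (F1) and the block triangularity used in Appendix C.1.

For claim 3, fix an initial pair with nonzero first coordinates. Let $\pi=H^{1/2}\hat w_1$ and $\nu=H^{1/2}\hat w_2$. These satisfy
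$$\dot\pi=H(\Lambda-\pi^\top\Lambda\pi)\pi,\qquad \dot\nu=H(D-\gamma)\nu+H(e_1e_1^\top-\pi\pi^\top)\Lambda\nu . \tag{16}$$
Constants below may depend on the initial pair, but not on $s$.

**Step 1: collapse.** In the time $\tau=\lambda_1t$, equations (16) and their initial values extend smoothly to $s=0$. There,
$$\pi_1'=h(1-\pi_1^2)\pi_1,\qquad \pi_i'=-L_{ii}\pi_1^2\pi_i\quad(i\ne1).$$
So $\pi$ converges to one of the hyperbolic sinks $\pm e_1$. It follows that $|\pi\mp e_1|\le Ce^{-c\tau}$, uniformly for small $s$. Writing $\hat\gamma=\gamma/\lambda_1$, we get
$$\nu'=-\hat\gamma H\nu+\mathcal R\nu,\qquad \|\mathcal R\|\le C(s^{10}+e^{-c\tau}).$$

At $s=0$ we have $\nu_1'=h(1-\pi_1^2-\nu_1^2)\nu_1$, so $\nu_1^{-2}\sim2h\tau$. Also $\nu_i'=-L_{ii}\nu_1^2\nu_i+O(e^{-c\tau})$ for $i\ne1$, so $\nu_i/\nu_1\to0$.

For $s>0$, let $b_s=e_1+O(s)$ be the unit eigenvector of $H$ with the least eigenvalue. Write $\nu=y(b_s+q)$ with $q\perp b_s$. At a large fixed time $\tau_0$ and for small $s$, we have $|q|\le\frac12$ and $y^{-2}\le3h\tau_0$. While $|q|\le1$, we have $\hat\gamma=(1+O(s))y^2$ and
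$$(y^{-2})'=2h+O(s)+O(\|\mathcal R\|)\,y^{-2},\qquad |q|'\le-20h\hat\gamma|q|+C\|\mathcal R\| .$$

The integral of $\|\mathcal R\|$ over $[\tau_0,s^{-2}]$ is small. So on this interval $|q|<1$ and $\hat\gamma\ge1/(4h\tau)$. The second inequality then gives $|q|\le C(\tau^{-5}+s^{10}\tau)$. At $\tau=s^{-2}$ we conclude that
$$q=O(s^8),\qquad \gamma=\frac{1+o(1)}{2ht}. \tag{17}$$

From this time on, the last term in (16) is a linear perturbation that is smaller than every power of $s$ and decays exponentially in $t$. It is absorbed in the errors below.

**Step 2: approach to $\zeta^*$.** Put $\nu_i=s^{10-\ell(i)}\zeta_i$. Then
$$\dot\zeta=L_s^\top(D-\gamma)\zeta,\qquad \gamma=\theta\zeta_1^2+O(s^{12}|\zeta|^2),\qquad \xi_i=s^{10-2\ell(i)}\zeta_i .$$
In these coordinates the direction of $b_s$ converges to the eigenvector of $L^\top$ for the simple eigenvalue $h$. That eigenvector has nonzero coordinate $\zeta_1$. The rescaling enlarges ratios of coordinates by at most $s^{-5}$. So by (17), $u=\zeta/\zeta_1$ is bounded at the end of Step 1, which is at time $t=s^8/\theta$.

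Fix $t_1$. While $u$ is bounded and $t\le t_1$,
$$\frac d{dt}(\theta\zeta_1^2)^{-1}=2h+O(s^2).$$
Hence $\gamma=(1+o(1))/(2ht)$ uniformly, and $u$ solves (14) with an $o(1)$ error on the right. The exponential stability of (14) in $\log t$ keeps $u$ bounded and gives
$$\zeta\to\pm\zeta^*\quad\text{locally uniformly on }(0,\infty). \tag{18}$$

**Step 3: escape along a strong unstable orbit.** Let $\bar\xi$ be $\xi$ without the coordinate $\xi_1$. By (18), $\bar\xi=O(s^2)$ on compact subsets of $(0,\infty)$. Fix a large $t_0$ and a small $r$, and let $t_s$ be the first time after $t_0$ at which $|\bar\xi|=r$. Then $t_s\to\infty$.

On $[t_0,t_s]$, as long as $\gamma\le1$,
$$\dot\xi_1=-h\gamma\xi_1+O(|\bar\xi|),\qquad \gamma\ge\theta\xi_1^2 . \tag{19}$$
So $|\xi_1|\le\max\big(|\xi_1(t_0)|,\,Cr^{1/3}\big)$. By the choice of $t_0$ and $r$, we can make $\gamma$ as small as we wish on the whole interval.

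The matrix $L^\top D$ has the eigenvector $e_3$ with eigenvalue $1$, and its other eigenvalues are below $1/10$. So for small $\gamma$ and $s$, a narrow cone around this axis, in an adapted norm, is invariant for $\zeta$. Inside the cone, $\frac d{dt}\log|\zeta_3|\ge0.9$.

By (15) and (18), $\zeta(t_0)$ lies in the cone. Since $\xi_3=s^{10}\zeta_3$, we obtain, for small $s$ and $t_0\le t\le t_s$,
$$t_s\le12\log(1/s),\qquad |\xi_3(t)|\le re^{-0.9(t_s-t)} .$$

The coordinates of $\xi$ other than $\xi_1$ and $\xi_3$ obey a linear system with growth rate at most $1/8$. They start at $O(s^2)$ and are driven by $O(|\xi_3|+s^2)$. Since $s^2e^{t_s/8}\le s^{1/2}$,
$$|\bar\xi(t)|\le Ce^{-0.9(t_s-t)}+Cs^{1/2}.$$
By (18) and (19), for any fixed $t_1\ge t_0$ and $t_1\le t\le t_s$,
$$|\xi_1(t)|\le(2h\theta t_1)^{-1/2}+Ce^{-0.9(t_s-t)}+o(1).$$

As $t_1$ is arbitrary, every subsequential limit of $\xi(t_s+\cdot)$ is a nonzero solution of (7) at $s=0$ that is $O(e^{0.9t})$ as $t\to-\infty$. By (F2), it is a strong unstable orbit. By Lemma D.1, it enters the neighbourhood of $\pm\mathcal C$ given by (F1) in finite time.

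The actual trajectory therefore enters that neighbourhood for all small $s$. By (F1), it converges to the corresponding cycle. This proves claim 3, and the statement about probabilities follows by dominated convergence. ∎

## Appendix E. Remaining Proofs

**Proof of Proposition 2.3.** Let $f$ be the vector field (2). By the converse Lyapunov theorem (Wilson, 1969), there is a smooth proper function $V\ge0$ on the basin that vanishes exactly on the cycle and satisfies $\nabla V\cdot f<0$ elsewhere.

Stop the iterates $x_t$ when $V$ exceeds $1+\max_{\mathcal K}V$. Until then the steps have size $O(\eta_t)$, and for small $c$ Taylor's theorem gives
$$V(x_{t+1})=V(x_t)+\eta_t(\nabla V\cdot f)(x_t)+\eta_tM_{t+1}+O(\eta_t^2),$$
with bounded martingale differences $M_t$. Updating the players in turn rather than in parallel changes only the last term. By Doob's inequality, the probability of ever stopping is $O(c)$.

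On the complementary event the martingale and the error series converge. Since the drift is nonpositive, $V(x_t)$ converges and $\sum\eta_t|(\nabla V\cdot f)(x_t)|<\infty$. As $\sum\eta_t=\infty$, the limit of $V(x_t)$ is zero. ∎

**Proof of Proposition 3.1.** With exact parents the new multiplier is $\nu^\top D\nu$. Put
$$\Phi(\nu)=(\nu^\top D\nu)\,e^{-|\nu|^2},$$
an exponentiated form of the criterion of Miao and Hua (1998). The flow is
$$\dot\nu=H(D-\nu^\top D\nu)\nu=\tfrac12e^{|\nu|^2}H\nabla\Phi .$$
So $\Phi$ increases strictly away from equilibria.

Almost every initial point has $\Phi>0$, and the positive superlevel sets of $\Phi$ are compact. The only equilibria in them are $\pm e_i$ with $i\ge k$. By LaSalle's principle, the trajectory converges to one of these.

The Jacobians there are still given by (5). The equilibria with $i>k$ are therefore hyperbolic saddles, and their stable manifolds have measure zero. ∎
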